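\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\relu}{ReLU}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Lipschitz constant of random neural networks: a short proof]
{A short proof of the upper and lower bounds for the Lipschitz constant of random neural networks}
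\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geuchen, St\"oger, Telaar and Voigtlaender showed that a random ReLU network on $\RR^d$ with
He-type Gaussian weights has Lipschitz constant of order $\sqrt d$. Their bounds match up to an
absolute constant for shallow networks, and up to a logarithm of the width for wide networks of
fixed depth. We give a short, self-contained proof of all four of their main theorems, with
explicit constants and for arbitrary bias distributions. The proof follows a single tangent
vector through the network and computes its moments. It uses no covering numbers, no entropy
integral, no operator norms of random matrices and no matrix deviation inequality.
\end{abstract}

\maketitle

\section{Introduction}

The output of a neural network can react strongly to a small, well-chosen change of its input
\cite{szegedy}. For a network $\Phi:\RR^d\to\RR$, the strongest possible reaction is described by
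the Lipschitz constant
\[
  \lip(\Phi):=\sup_{x\neq y}\frac{|\Phi(x)-\Phi(y)|}{\norm{x-y}_2}.
\]
Geuchen, St\"oger, Telaar and Voigtlaender \cite{GSTV} estimated this quantity for
\emph{random ReLU networks} with $L$ hidden layers of width $N$. For $L=1$ they proved
$\lip(\Phi)\asymp\sqrt d$. For sufficiently wide networks of any depth they proved
\[
  \sqrt d\;\lesssim\;\lip(\Phi)\;\lesssim\;C^L\sqrt{Ld\ln(\ee N/d)},
\]
assuming symmetric biases in the lower bound.

Their upper bounds combine Dudley's entropy integral with the covering number bound for VC
classes, nets of Euclidean balls, and norm estimates for Gaussian matrices. Their lower bound for
deep networks applies the matrix deviation inequality in each layer. Much of this work serves to
control the Jacobians of the hidden layers in all input directions at once. We show that it is
enough to follow \emph{one} direction. The resulting proof has three parts.
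\begin{enumerate}
\item For the deep upper bound, we take the derivative in one Gaussian direction and sum its
      $p$-th power over all activation regions. Each layer multiplies the expectation of this sum
      by at most an explicit factor.
\item For the shallow upper bound, we use the same direction, but repeatedly merge the regions
      that a random sample of neurons cannot tell apart. The cost of a merging step is one explicit
      expectation, and the costs form a geometric series.
\item For both lower bounds, we compute the law of one directional derivative at a fixed point.
      This determines the law of the whole gradient.
\end{enumerate}
Beyond textbook facts such as the inequalities of Markov, H\"older and Minkowski, everything we
use is proved below.

Section~\ref{sec:background} fixes the model and Section~\ref{sec:main} states the results.
Section~\ref{sec:prelim} contains elementary facts on activation regions and Gaussian vectors.
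The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in
Section~\ref{sec:lower}.

\subsection{Related work}

For networks without biases, upper bounds preceding \cite{GSTV} appear in
\cite{buchanan,nguyen}, and a lower bound for the gradient at a fixed point appears in
\cite{bartlett}. The closest later work is by Dirksen, Finke, Geuchen, St\"oger and Voigtlaender
\cite{DFGSV}. They prove the sharp estimate $\lip(\Phi)\asymp\sqrt{d\ln(\ee L)}$ for zero biases
and $N\gtrsim dL^6\ln(\ee L)$, as well as upper bounds for symmetric biases with bounded
densities. Their tools include Dudley's inequality, random hyperplane tessellations and Sudakov
minoration. We do not reprove these finer estimates, which hold under different assumptions. We
do borrow their observation that deleting the biases cannot increase the Lipschitz constant.

Several other ideas below are also taken from earlier work. The count in Lemma~\ref{lem:count}
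goes back to Schl\"afli, and it is applied layer by layer in \cite{montufar} and
\cite[Section~5.2]{GSTV}. Hanin and Nica \cite[Proposition~2]{HN} used sign symmetry to replace
the activations at a fixed input by independent coin flips. Proposition~\ref{prop:law} is a
Gaussian version of their argument. Writing a Euclidean norm as a Gaussian average, as in
Proposition~\ref{prop:direction}, is a standard device.

Up to its constant, the inequality in Lemma~\ref{lem:merge} is known, since it follows from
Dudley's entropy integral and his covering bound for VC classes \cite{dudley}; see
\cite[Chapter~8]{vershynin}. Our proof keeps the random sampling of coordinates from
\cite{dudley} and the dyadic scales of chaining. Repeated subsampling is also familiar from the
theory of $\varepsilon$-approximations \cite{MWW,CM}, where the simplified treatment in \cite{CM}
still passes through a packing lemma. The saving here comes from averaging over the sample and
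the Gaussian weights together, so that no packing or covering bound has to be proved.

\subsection{Notation}

We write $\norm{v}_2$ for the Euclidean norm of a row or column vector, $|T|$ for the cardinality
of a set, and $\norm{X}_{L^p}:=(\EE|X|^p)^{1/p}$ for a random variable. The symbol $\chi_n$ stands
for the Euclidean norm of an $\mathcal N(0,I_n)$ vector, and $X\overset{d}{=}Y$ denotes equality
in law. We put $a_+:=\max\{a,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute
constants.

\section{Background}\label{sec:background}

We work throughout with the model of \cite[Assumption~2.1]{GSTV}, a variant of the initialization
of He et al.\ \cite{he}.

\begin{assumption}\label{assum}
Let $d,N,L\geq1$ be integers. The network $\Phi:\RR^d\to\RR$ is given by
\[
  x^{(0)}:=x,\qquad x^{(\ell+1)}:=\relu\bigl(W^{(\ell)}x^{(\ell)}+b^{(\ell)}\bigr)
  \quad(0\leq\ell<L),\qquad \Phi(x):=W^{(L)}x^{(L)}+b^{(L)},
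\]
where $\relu$ takes the positive part of each coordinate. The matrices
$W^{(0)}\in\RR^{N\times d}$ and $W^{(1)},\dots,W^{(L-1)}\in\RR^{N\times N}$ have
$\mathcal N(0,2/N)$ entries, and $W^{(L)}\in\RR^{1\times N}$ has $\mathcal N(0,1)$ entries. Each
bias entry has an arbitrary distribution of its own. All weight and bias entries are independent.
\end{assumption}

\section{Main results}\label{sec:main}

The following four theorems imply the theorems with the same numbers in \cite{GSTV}, as we check
in Remark~\ref{rem:compare}. In each of them, $\Phi$ satisfies Assumption~\ref{assum}.

\subsection{Shallow networks}

With one hidden layer, the two bounds match for all $d$ and $N$.

\begin{theorem}\label{thm:shallow_upper}
Let $L=1$. Then:
\begin{enumerate}
\item $\lip(\Phi)\leq200\sqrt d$ with probability at least $1-2^{-8\min\{d,N\}}$.
\item $\EE[\lip(\Phi)]\leq100\sqrt d$.
\end{enumerate}
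\end{theorem}

\begin{theorem}\label{thm:shallow_lower}
Let $L=1$. Then:
\begin{enumerate}
\item $\lip(\Phi)\geq\sqrt d/4$ with probability at least $(1-\ee^{-N/48})(1-\ee^{-d/16})$.
\item $\EE[\lip(\Phi)]\geq\sqrt d/5$.
\end{enumerate}
\end{theorem}

These are proved in Sections~\ref{sec:shallow} and~\ref{sec:lower}, respectively.

\subsection{Deep networks}

For general depth, only the upper bound needs a condition on the width.

\begin{theorem}\label{thm:deep_upper}
Let $N\geq d$. Then:
\begin{enumerate}
\item $\lip(\Phi)\leq6\,(2\sqrt2)^L\sqrt{Ld\ln(\ee N/d)}$ with probability at least $1-4^{-d}$.
\item $\EE[\lip(\Phi)]\leq3\,(2\sqrt2)^L\sqrt{Ld\ln(\ee N/d)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:deep_lower}
For all $d$, $N$ and $L$:
\begin{enumerate}
\item $\lip(\Phi)\geq\sqrt d/4$ with probability at least
      $(1-\ee^{-N/(48L^2)})^L(1-\ee^{-d/16})$.
\item $\EE[\lip(\Phi)]\geq(1+5/N)^{-L/2}\sqrt{d/3}$.
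\end{enumerate}
\end{theorem}

These are proved in Sections~\ref{sec:deep} and~\ref{sec:lower}, respectively.

\begin{remark}\label{rem:compare}
The statements in \cite{GSTV} involve unspecified absolute constants $C,c,c_1>0$. They follow
from ours in this way.
\begin{itemize}
\item Their Theorem~3.1 gives the bound $C\sqrt d$ in expectation, and with a guaranteed
      probability that is at most $1-2\ee^{-\min\{d,N\}}$. Our probability is larger.
\item Their Theorem~3.2 gives the bound $\sqrt d/(4\sqrt2)$ with probability at least
      $(1-2\ee^{-c_1N})_+(1-2\ee^{-c_1d})_+$, and $c\sqrt d$ in expectation for large $d$ and $N$.
      Take $c_1=1/48$ and $c=1/5$.
\item Their Theorem~3.3 assumes $N>d+2$. It has the base $3\sqrt2$ in part~(1), with a guaranteed
      probability that is at most $1-2\ee^{-d}$, and the base $2\sqrt2$ in part~(2). Its logarithm
      is $\ln(\ee N/(d+1))$, which is at least $\frac12\ln(\ee N/d)$ in this range.
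\item Their Theorem~3.4 assumes symmetric biases and $N\geq CdL^2$. It gives the bound $\sqrt d/4$
      with probability at least $(1-2^{-N}-\ee^{-N/(CL^2)})^L(1-2\ee^{-c_1d})_+$, and $c\sqrt d$ in
      expectation under further conditions. Take $C=48$ and $c_1=1/16$, and note that
      $(1+5/N)^{-L/2}\geq\ee^{-5/2}$ as soon as $N\geq L$.
\end{itemize}
\end{remark}

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Activation regions and the Lipschitz constant}\label{sec:cells}

The \emph{pattern} of affine functions $f_1,\dots,f_m:\RR^d\to\RR$ at a point $x$ is the vector
$(\one_{f_i(x)>0})_{i=1}^m$. The points with a given pattern form a convex set. Let $r(m,d)$ be
the largest number of patterns that $m$ affine functions on $\RR^d$ can have. Clearly
$r(m,d)\leq2^m$.

\begin{lemma}\label{lem:count}
For integers $m\geq k\geq d\geq1$ we have $r(m,d)\leq(\ee m/k)^k$.
\end{lemma}

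\begin{proof}
If $f_m$ splits one of the convex sets defined by $f_1,\dots,f_{m-1}$, then $f_m$ is nonconstant
and that set meets the hyperplane $\{f_m=0\}$. Hence $r(m,d)\leq r(m-1,d)+r(m-1,d-1)$. Since
$r(0,d)=r(m,0)=1$, induction gives $r(m,d)\leq\sum_{j\leq d}\binom mj$ for all $m$ and $d$. For
$m\geq k\geq d$, this sum is at most $(m/k)^k(1+k/m)^m\leq(\ee m/k)^k$.
\end{proof}

Let $D^{(\ell)}(x)$ be the diagonal $0$--$1$ matrix that marks the positive coordinates of the
pre-activation $W^{(\ell)}x^{(\ell)}+b^{(\ell)}$. Define the formal Jacobians and the formal
gradient by
\[
  J_0(x):=I_d,\qquad J_{\ell+1}(x):=D^{(\ell)}(x)W^{(\ell)}J_\ell(x),\qquad G(x):=W^{(L)}J_L(x).
\]
Let $\QQ_\ell$ be the partition of $\RR^d$ into the nonempty level sets of
$x\mapsto(D^{(0)}(x),\dots,D^{(\ell-1)}(x))$, with $\QQ_0:=\{\RR^d\}$. We call its members
\emph{regions}. We write $J_\ell(Q)$ for the constant value of $J_\ell$ on $Q\in\QQ_\ell$, and
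likewise $G(Q)$ for $Q\in\QQ_L$.

By induction, each $Q\in\QQ_\ell$ is convex, and $x\mapsto x^{(\ell)}$ agrees on $Q$ with an
affine map whose linear part is $J_\ell(Q)$. Indeed, if this holds for $Q$, then the next layer
divides $Q$ according to the pattern of $N$ affine functions, and on each part $\relu$ acts as the
constant matrix $D^{(\ell)}$. In particular,
\begin{equation}\label{eq:branch}
  \text{each region in $\QQ_\ell$ splits into at most $R:=r(N,d)$ regions in $\QQ_{\ell+1}$.}
\end{equation}
The regions in $\QQ_L$ cut any segment into finitely many intervals. Since $\Phi$ is continuous,
adding its increments over these intervals gives
\begin{equation}\label{eq:lip}
  \lip(\Phi)\leq\max_{Q\in\QQ_L}\norm{G(Q)}_2.
\end{equation}

Sums and maxima over regions are measurable in the network parameters. To see this, note that the
pairs (parameters, $x$) with prescribed matrices $D^{(\ell)}(x)$ form the intersection of an open
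and a closed set. The projection of this set to the parameter space is therefore
$\sigma$-compact.

\subsection{Gaussian moments and a lower tail bound}

For a fixed vector $v$ of the appropriate dimension,
\begin{equation}\label{eq:gauss}
  \norm{W^{(\ell)}v}_2\overset{d}{=}\sqrt{2/N}\,\norm v_2\,\chi_N\quad(\ell<L),
  \qquad |W^{(L)}v|\overset{d}{=}\norm v_2\,\chi_1.
\end{equation}
For an integer $q\geq1$ we have $\EE\chi_n^{2q}=n(n+2)\cdots(n+2q-2)$, so the inequality of
arithmetic and geometric means yields
\begin{equation}\label{eq:chi}
  \norm{\chi_n}_{L^{2q}}^2\leq n+q.
\end{equation}
The only concentration inequality that we need is the following standard one.

\begin{lemma}\label{lem:tail}
Let $Y$ be the average of $n$ independent copies of a random variable $\xi\geq0$ with $\EE\xi=1$
and $\EE\xi^2\leq6$. Then $\PP(Y\leq1-t)\leq\ee^{-nt^2/12}$ for all $t>0$.
\end{lemma}

\begin{proof}
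Since $\ee^{-u}\leq1-u+u^2/2$ for $u\geq0$, we have
$\EE\ee^{-\lambda\xi}\leq\ee^{-\lambda+3\lambda^2}$ for $\lambda>0$. Markov's inequality bounds the
probability by $\ee^{n(3\lambda^2-\lambda t)}$. Take $\lambda=t/6$.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

In this section, $z\sim\mathcal N(0,I_d)$ is independent of the network. We first replace the norm
of the gradient by the derivative in the single direction $z$.

\begin{proposition}\label{prop:direction}
For every $p\geq1$,
\[
  \EE\chi_1^p\cdot\EE\bigl[\lip(\Phi)^p\bigr]\leq\EE\max_{Q\in\QQ_L}|G(Q)z|^p.
\]
\end{proposition}

\begin{proof}
Fix the network and a region $Q$ that attains the maximum in \eqref{eq:lip}. Then
$\EE_z|G(Q)z|^p=\norm{G(Q)}_2^p\,\EE\chi_1^p\geq\lip(\Phi)^p\,\EE\chi_1^p$. Now average over the
network.
\end{proof}

In both cases below, the factor $\EE\chi_1^p$ cancels against the same factor coming from the
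output layer.

\subsection{The shallow case}\label{sec:shallow}

Replacing the maximum by a sum would lose a logarithm of the width. We avoid this by merging
patterns that agree on a random sample of coordinates. Two patterns that are far apart are
unlikely to be merged, and merging two nearby patterns costs little.

\begin{lemma}\label{lem:merge}
Let $k\geq1$ be an integer, $p:=8k$, and $\emptyset\neq S\subseteq\{0,1\}^N$. Suppose that for each
$m\geq k$, the elements of $S$ have at most $(\ee m/k)^k$ distinct restrictions to any list of $m$
coordinates, repetitions allowed. For $v\in\RR^N$ and $g\sim\mathcal N(0,I_N)$, put
$X_s:=\sum_ig_iv_is_i$. Then
\[
  \Bigl\lVert\max_{s\in S}|X_s|\Bigr\rVert_{L^p}\leq14\,\norm v_2\,\norm{\chi_1}_{L^p}.
\]
\end{lemma}

\begin{proof}
We may assume $\norm v_2=1$. Put $\gamma:=\norm{\chi_1}_{L^p}$ and, for $j\geq0$,
\[
  M_j:=\max\Bigl\{\bigl\lVert\max_{s\in T}|X_s|\bigr\rVert_{L^p}:\
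        \emptyset\neq T\subseteq S,\ |T|\leq(2^j\ee)^k\Bigr\}.
\]
Each $X_s$ is a centered Gaussian with variance at most one. Bounding the maximum of the $p$-th
powers by their sum therefore gives $M_0\leq\ee^{1/8}\gamma$.

Let $T$ attain $M_{j+1}$. Draw $m:=2^jk$ coordinates, independently of each other and of $g$,
choosing $i$ with probability $v_i^2$. Write $s\equiv s'$ if $s$ and $s'$ agree on the sampled
coordinates. Let $T'\subseteq T$ consist of the lexicographically first element of each
equivalence class in $T$. Then
\begin{equation}\label{eq:merge}
  \max_{s\in T}|X_s|\leq\max_{s\in T'}|X_s|+\Delta,\qquad\text{where}\quad
  \Delta:=\Bigl(\sum_{s,s'\in T}\one_{s\equiv s'}\,|X_s-X_{s'}|^p\Bigr)^{1/p}.
\end{equation}
The set $T'$ is independent of $g$, and $|T'|\leq(2^j\ee)^k$ by assumption. So the maximum over
$T'$ has $L^p$-norm at most $M_j$.

For fixed $s$ and $s'$, the number $\delta:=\sum_{i:\,s_i\neq s_i'}v_i^2$ is both the variance of
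$X_s-X_{s'}$ and the probability that one sampled coordinate separates $s$ from $s'$. Hence
\[
  \EE\bigl[\one_{s\equiv s'}|X_s-X_{s'}|^p\bigr]=\gamma^p\,\delta^{p/2}(1-\delta)^m
  \leq\gamma^p\,\delta^{p/2}\ee^{-m\delta}
  \leq\gamma^p\Bigl(\frac{4}{2^j\ee}\Bigr)^{p/2},
\]
because $\delta^{p/2}\ee^{-m\delta}$ is largest on $[0,\infty)$ at $\delta=p/(2m)=4/2^j$. There are
at most $(2^{j+1}\ee)^{p/4}$ pairs $(s,s')$, so
\[
  \norm\Delta_{L^p}\leq(2^{j+1}\ee)^{1/4}\Bigl(\frac4{2^j\ee}\Bigr)^{1/2}\gamma
  \leq2\cdot2^{-j/4}\gamma.
\]
Minkowski's inequality in \eqref{eq:merge} now gives $M_{j+1}\leq M_j+2\cdot2^{-j/4}\gamma$. Thus
\[
  M_j\leq\Bigl(\ee^{1/8}+\frac2{1-2^{-1/4}}\Bigr)\gamma\leq14\gamma
\]
for all $j$. For large $j$, the choice $T=S$ is admissible in the definition of $M_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow_upper}]
Let $k:=\min\{d,N\}$ and $p:=8k$. Condition on $W^{(0)}$, $b^{(0)}$ and $z$, and let $S$ be the set
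of patterns of the $N$ coordinates of $W^{(0)}x+b^{(0)}$. It satisfies the hypothesis of
Lemma~\ref{lem:merge}. For $k=d$ this is Lemma~\ref{lem:count}, and for $k=N$ it follows from
$|S|\leq2^k$. With $v:=W^{(0)}z$ and $g:=(W^{(1)})^T$, the numbers $G(Q)z$, $Q\in\QQ_1$, are exactly
the numbers $X_s$, $s\in S$. The lemma gives
\[
  \EE\max_{Q\in\QQ_1}|G(Q)z|^p\leq14^p\,\EE\norm{W^{(0)}z}_2^p\cdot\EE\chi_1^p.
\]
By Proposition~\ref{prop:direction}, \eqref{eq:gauss} and \eqref{eq:chi},
\[
  \norm{\lip(\Phi)}_{L^p}\leq14\sqrt{2/N}\,\norm{\chi_N}_{L^p}\norm{\chi_d}_{L^p}
  \leq14\sqrt{\frac{2(N+4k)(d+4k)}N}\leq14\sqrt{50d}\leq100\sqrt d.
\]
This implies (2), and Markov's inequality for $\lip(\Phi)^p$ gives (1).
\end{proof}

\subsection{The deep case}\label{sec:deep}

Here it suffices to replace the maximum by a sum.

\begin{proposition}\label{prop:moments}
With $R$ as in \eqref{eq:branch}, we have for every integer $q\geq1$ that
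\[
  \norm{\lip(\Phi)}_{L^{2q}}^2\leq R^{L/q}\;2^L\Bigl(1+\frac qN\Bigr)^L(d+q).
\]
\end{proposition}

\begin{proof}
Let $p:=2q$ and $\Sigma_\ell:=\sum_{Q\in\QQ_\ell}\norm{J_\ell(Q)z}_2^p$, so that
$\EE\Sigma_0=\EE\chi_d^p$. The matrices $D^{(\ell)}(x)$ do not increase norms, so \eqref{eq:branch}
gives
\[
  \Sigma_{\ell+1}\leq R\sum_{Q\in\QQ_\ell}\norm{W^{(\ell)}J_\ell(Q)z}_2^p.
\]
The partition $\QQ_\ell$ and the vectors $J_\ell(Q)z$ depend only on $z$ and the earlier layers,
which are independent of $W^{(\ell)}$. Conditioning on these and using \eqref{eq:gauss}, we get
\[
  \EE\Sigma_{\ell+1}\leq R\,(2/N)^q\,\EE\chi_N^p\cdot\EE\Sigma_\ell\quad(\ell<L),
  \qquad
  \EE\sum_{Q\in\QQ_L}|G(Q)z|^p=\EE\chi_1^p\cdot\EE\Sigma_L.
\]
Proposition~\ref{prop:direction} therefore yields
\[
  \EE\bigl[\lip(\Phi)^p\bigr]\leq\EE\Sigma_L\leq\bigl(R\,(2/N)^q\,\EE\chi_N^p\bigr)^L\,\EE\chi_d^p.
\]
Take $q$-th roots and apply \eqref{eq:chi}.
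\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep_upper}]
Let $A:=Ld\ln(\ee N/d)\geq d$ and $q:=\min\{N,\lceil A\rceil\}$. Then $d\leq q\leq N$ and
$d+q\leq3A$. If $q=N$, then $R\leq2^N$ gives $R^{L/q}\leq2^L$. Otherwise $q\geq A$, and
$R\leq(\ee N/d)^d$ from Lemma~\ref{lem:count} gives $R^{L/q}\leq\ee$. In both cases,
Proposition~\ref{prop:moments} shows that
\[
  \norm{\lip(\Phi)}_{L^{2q}}^2\leq\ee\,2^L\cdot4^L\cdot3A\leq9\cdot8^LA.
\]
This implies (2). By Markov's inequality, the bound in (1) fails with probability at most
$2^{-2q}\leq4^{-d}$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

One argument covers shallow and deep networks. Let $\xi:=2\varepsilon\chi_1^2$, where $\varepsilon$
is uniform on $\{0,1\}$ and independent of $\chi_1$. Then $\EE\xi=1$ and $\EE\xi^2=6$. Let
$Y_1,\dots,Y_L$ each be distributed as the average of $N$ independent copies of $\xi$. Take these
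variables and $\chi_d$ independent of each other and of the network, and put
\[
  Z:=\chi_d\sqrt{Y_1\cdots Y_L}.
\]

\begin{proposition}\label{prop:law}
Almost surely, $\lip(\Phi)$ is bounded below by a random variable with the law of $Z$.
\end{proposition}

\begin{proof}
\emph{Removing the biases.}
For $t>0$, the function $x\mapsto\Phi(tx)/t$ has the same Lipschitz constant as $\Phi$. It is the
network with the same weights and with biases $b^{(\ell)}/t$. As $t\to\infty$, it converges
pointwise to the network with zero biases, whose Lipschitz constant is therefore at most
$\lip(\Phi)$. So we may assume that all biases vanish. Fix $x\neq0$. We show that $\norm{G(x)}_2$ is
the required random variable.

\emph{The inequality.}
If $x^{(\ell)}=0$ for some $\ell$, then $\ell\geq1$ and $D^{(\ell-1)}(x)=0$, so that $J_\ell(x)=0$
and $G(x)=0$. On the event $x^{(\ell)}\neq0$, almost surely no coordinate of
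$W^{(\ell)}x^{(\ell)}$ vanishes. Hence, almost surely, either $G(x)=0$, or all pre-activations are
nonzero and $G(x)$ is the derivative of $\Phi$ at $x$. In both cases
$\norm{G(x)}_2\leq\lip(\Phi)$.

\emph{The law.}
Fix $v\in\RR^d$ and $\ell<L$, and condition on $W^{(0)},\dots,W^{(\ell-1)}$. With $u:=J_\ell(x)v$ and
with $w_1,\dots,w_N$ denoting the rows of $W^{(\ell)}$, we have
\[
  \norm{J_{\ell+1}(x)v}_2^2=\sum_{i=1}^N\one_{\langle w_i,x^{(\ell)}\rangle>0}\,\langle w_i,u\rangle^2.
\]
Suppose that $x^{(\ell)}\neq0$. The symmetry $w_i\mapsto-w_i$ almost surely flips the $i$-th
indicator, and it preserves $\langle w_i,u\rangle^2$. So the indicator is uniform on $\{0,1\}$ and
independent of $\langle w_i,u\rangle^2\overset{d}{=}(2/N)\norm u_2^2\chi_1^2$. The rows are
independent, so the sum has the conditional law of $\norm u_2^2\,Y_{\ell+1}$. This is also true if
$x^{(\ell)}=0$, since then $u=0$. By induction,
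$\norm{J_L(x)v}_2^2\overset{d}{=}\norm v_2^2\,Y_1\cdots Y_L$. Applying the output layer gives
\[
  G(x)v\overset{d}{=}\sqrt{Y_1\cdots Y_L}\,\langle g,v\rangle,
\]
where $g\sim\mathcal N(0,I_d)$ is independent of $Y_1,\dots,Y_L$. As this holds for every $v$, the
vectors $G(x)^T$ and $\sqrt{Y_1\cdots Y_L}\,g$ have the same characteristic function. Thus
$\norm{G(x)}_2\overset{d}{=}Z$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:shallow_lower} and~\ref{thm:deep_lower}]
By Proposition~\ref{prop:law}, it suffices to prove the bounds for $Z$. Lemma~\ref{lem:tail}
applies to each $Y_\ell$ and to $\chi_d^2/d$, and gives
\[
  \PP\Bigl(Y_\ell\leq1-\frac1{2L}\Bigr)\leq\ee^{-N/(48L^2)},\qquad
  \PP\Bigl(\chi_d^2\leq\frac d8\Bigr)\leq\ee^{-49d/768}\leq\ee^{-d/16}.
\]
These $L+1$ events are independent. If none of them occurs, Bernoulli's inequality gives
$Z^2\geq(1-\frac1{2L})^L\,d/8\geq d/16$. This proves Theorem~\ref{thm:deep_lower}(1).

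Next, $\EE Z^2=d$ and $\EE Z^4=d(d+2)(1+5/N)^L\leq3d^2(1+5/N)^L$. H\"older's inequality
$\EE Z^2\leq(\EE Z)^{2/3}(\EE Z^4)^{1/3}$ therefore yields
\[
  \EE Z\geq\frac{(\EE Z^2)^{3/2}}{(\EE Z^4)^{1/2}}\geq(1+5/N)^{-L/2}\sqrt{d/3},
\]
which proves Theorem~\ref{thm:deep_lower}(2). Theorem~\ref{thm:shallow_lower} is the case $L=1$,
in which the last bound is at least $\sqrt{d/18}\geq\sqrt d/5$.
\end{proof}

\end{document}
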